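# Optimal extensions for learning solution mappings on varying domains: a sharp trade-off between trunk size and exterior growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we study the freedom of extension in the D2E subframework of Xiao, Jin and Tang. There a neural operator outputs a function on a fixed box, and only its restriction to the physical domain is compared with the solution. For the Poisson equation with analytic sources, let $p(\epsilon,\Lambda)$ be the least number of trunk functions giving $L^2$ error $\epsilon$ on every domain of a family, with outputs of norm at most $\Lambda$ on the box. We determine this number up to constant factors for three families.

(1) For nondegenerate convex polygons with angles at most $\pi/\lambda$, where $1<\lambda<2$, it is $\log^2(1/\epsilon)+\epsilon^{-1/(1+\lambda)}/\log(\Lambda/\epsilon)$.

(2) For Lipschitz star domains in $\mathbb R^d$, it is $\epsilon^{-2(d-1)/3}+\epsilon^{-2d/3}/\log(\Lambda/\epsilon)$.

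(3) For a square sliding along another square, it is $\epsilon^{-3/5}$, however large $\Lambda$ is.

In particular, one fixed basis resolves the moving corners of all these convex polygons at a root-exponential rate, although every bounded extension has an algebraic rate. Any such basis must produce doubly exponentially large values outside the domain.

## 1 Introduction

Neural operators learn the mapping from the data of a PDE to its solution. DeepONet [14] and MIONet [10] write the prediction as a linear combination of $p$ trunk functions that do not depend on the input. On a fixed domain their error is therefore at least that of the best $p$-dimensional linear space [12]. This is a serious restriction when singularities move, since the Kolmogorov widths of transported nonsmooth profiles typically decay only algebraically [2].

There are two common ways to let the domain vary. The first pulls the solutions back to a reference domain, and Harbrecht and Schwab [8] recently derived expression rates for it from shape holomorphy. The second works on a box $V$ containing all the domains. Karatzas, Ballarin and Rozza [11] tested zero, natural and harmonic extensions to a box, and observed slow decay of the POD eigenvalues for all three. Xiao, Jin and Tang [19] placed both approaches in one framework, under the names D2D and D2E, and proved convergence without rates. Their D2E representation theorem uses the zero extension and notes that other choices exist. Their D2E loss, however, is evaluated only inside each domain, so the network chooses its own extension.

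This raises a question. *How many trunk functions can the best extension save, and what must that extension look like?* The answer is not the Kolmogorov width of any prescribed set of snapshots, because the error norm changes with the domain.

The closest formulation we know is that of Balajewicz and Farhat [3], who compress embedded-boundary snapshots by weighted low-rank approximation. In such matrix problems the unobserved entries can diverge along minimizing sequences [6]. For one polygon, Gopal and Trefethen [7] obtain root-exponential convergence by rational functions, with sharper rates in [18], but their poles are attached to the vertices. Harmonic polynomials do not depend on the domain, but converge algebraically at corners [15]. A conflict between accuracy and coefficient size is known for particular systems such as plane waves [16]. We know of no earlier result that determines the trade-off over all linear spaces for a family of domains.

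**Contributions.**

- We prove a lower bound, valid for every trunk space, that links its dimension to the logarithm of the exterior size of the predictions.
- We give matching constructions for convex polygons and Lipschitz star domains, sharp in both variables and including the logarithms.
- We show that exterior growth cannot resolve a sliding re-entrant corner. Consequently, the translates of a polygon admit a trunk of polylogarithmic size exactly when the polygon is convex.

Several tools are borrowed. Counting doublings of a Gram determinant is familiar from linear bandits [1]. Expansions in exponentials on convex domains are classical [13], as is the discretization of the Laplace integral for $1/z$ [4, 9]. The Cauchy splitting into corner contributions follows [7].

Section 2 defines the trunk size, and Section 3 gives the general lower bound. Section 4 states the results for three families considered in [19], and Section 5 concludes. The longer proofs are in the appendices.

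## 2 Problem setup

Let $V=[-2,2]^d$ with $d\ge2$, and let $U$ be a family of Lipschitz domains in $V$. For $\Omega\in U$, let $u_{\Omega,f}$ solve

$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

To isolate the effect of the geometry, we take analytic sources. Fix $\gamma\in(0,1]$ and $M\ge5$. The class $\mathcal F$ consists of all $f=-\Delta w$, where $w$ is holomorphic on the $\gamma$-neighbourhood of $V$ in $\mathbb C^d$, is bounded there by $M$, and is real at real points. It contains $f\equiv1$, and all our lower bounds use only this source. We write $\|\cdot\|_A$ for the $L^2(A)$ norm.

**Definition 1 (trunk size).** Let $\epsilon>0$ and $0<\Lambda\le\infty$. A linear space $W\subset L^2(V)$ is an *$(\epsilon,\Lambda)$-trunk space* for $U$ if for each $\Omega\in U$ and $f\in\mathcal F$ there is $v\in W$ with

$$\|u_{\Omega,f}-v\|_\Omega\le\epsilon,\qquad \|v\|_V\le\Lambda .$$

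We call $v$ an approximant of $u_{\Omega,f}$. The least dimension of such a space is denoted by $p_U(\epsilon,\Lambda)$.

A D2E-MIONet with uniform error $\epsilon$ and outputs of norm at most $\Lambda$ has at least $p_U(\epsilon,\Lambda)$ trunk functions, whatever its encoder, deformation system and branch nets.

**Remark 1.** For finite $\Lambda$, the approximant can be chosen regularly. The minimizer over $W$ of $\|u_{\Omega,f}-v\|_\Omega^2+(\epsilon/\Lambda)^2\|v\|_V^2$ has error at most $\sqrt2\epsilon$ and norm at most $\sqrt2\Lambda$. By the normal equations, it is linear in $f$. It also depends continuously on $1_\Omega$ and on the zero extension of $u_{\Omega,f}$, both taken in $L^2(V)$.

Below, $c$ and $C$ are positive constants depending only on $d,\gamma,M$ and the parameters of the family. The symbol $\asymp$ denotes two-sided bounds with such constants. All estimates of $p_U$ are asserted for $0<\epsilon\le\epsilon_0$ and $\Lambda_0\le\Lambda\le\infty$, where $\epsilon_0,\Lambda_0$ are constants of the same kind and $1/\log\infty=0$.

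## 3 A general framework for nested domains

### 3.1 One trunk function for many domains

A toy problem shows the mechanism. Suppose the target on $(0,k)$ is $1_{(k-1,k)}$, for $k=1,\dots,N$. The zero extensions of these targets are orthonormal. Nevertheless, for large $\Theta$ the single function

$$\tau=\sum_{l=1}^N\Theta^l\,1_{(l-1,l)}$$

serves all of them: on $(0,k)$, the function $\Theta^{-k}\tau$ differs from the target by $O(1/\Theta)$. Its large terms lie outside the domain.

If the layers are instead combined in groups of $m$, we need about $N/m$ functions, and the exterior size is about $\Theta^{m-1}$. Thus dimension can be exchanged for the logarithm of the exterior size.

### 3.2 A lower bound for arbitrary trunk spaces

The following theorem limits this exchange.

**Theorem 1 (nested domains).** *Let $W\subset L^2(V)$ have dimension $p$. Let $A_0\subset\dots\subset A_N\subset V$ be measurable, with $N\ge1$. Suppose that for each $1\le k\le N$ there are $g_1,\dots,g_m\in L^2(A_k)$ and $v_1,\dots,v_m\in W$ such that:*

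*(a) $\sum_i\|v_i-g_i\|_{A_k}^2\le\epsilon^2$ and $\sum_i\|v_i\|_V^2\le\Lambda^2$;*

*(b) for every $\mathbf c\in\mathbb R^m$, the function $g=\sum_ic_ig_i$ satisfies*

$$\|g\|_{A_k}\ge4\|g\|_{A_{k-1}},\qquad \|g\|_{A_k}\ge16\epsilon|\mathbf c|/\sqrt m .$$

*Then*

$$p\ge\frac m2\max\Big\{1,\ \frac{N\log2}{\log(1+\Lambda^2/\epsilon^2)}\Big\}.$$

*Proof.* Only finitely many $v_i$ occur, so we may assume $\Lambda<\infty$. Put $\beta=\epsilon/\Lambda$ and $\|v\|_{(k)}^2=\|v\|_{A_k}^2+\beta^2\|v\|_V^2$.

Fix $k$ and write $v=\sum c_iv_i$. By (a), the nonnegative quadratic form

$$Q(\mathbf c)=\|v-g\|_{A_k}^2+\beta^2\|v\|_V^2$$

has trace at most $2\epsilon^2$. Hence $Q(\mathbf c)\le4\epsilon^2|\mathbf c|^2/m$ on a subspace of dimension at least $m/2$. On this subspace (b) gives $Q(\mathbf c)^{1/2}\le\|g\|_{A_k}/8$, and therefore

$$\|v\|_{(k)}\ge\tfrac78\|g\|_{A_k},\qquad \|v\|_{(k-1)}\le\|g\|_{A_{k-1}}+Q(\mathbf c)^{1/2}\le\tfrac38\|g\|_{A_k}.$$

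In particular $\mathbf c\mapsto v$ is injective there, so $p\ge m/2$.

Let $T_k$ be the matrix of $\|\cdot\|_{(k)}^2$ in an $L^2(V)$-orthonormal basis of $W$. Then $\beta^2I\le T_0\le\dots\le T_N\le(1+\beta^2)I$. All eigenvalues of $T_{k-1}^{-1}T_k$ are at least $1$. By the min–max principle and the last display, at least $m/2$ of them exceed $2$. Multiplying over $k$ gives

$$2^{Nm/2}\le\det T_N/\det T_0\le(1+\beta^{-2})^p.\qquad\square$$

## 4 Theoretical examples

### 4.1 Convex polygons

Fix $\omega\in(\pi/2,\pi)$ and $r_0\in(0,1/2]$, and put $\lambda=\pi/\omega\in(1,2)$. Let $U_{\rm cvx}$ consist of all convex polygons in $V$ that contain a disc of radius $r_0$ and have interior angles at most $\omega$. Their positions, orientations and numbers of vertices may vary, as in the polygon experiment of [19, §5.1].

**Theorem 2.**

$$p_{U_{\rm cvx}}(\epsilon,\Lambda)\asymp\log^2\frac1\epsilon+\frac{\epsilon^{-1/(1+\lambda)}}{\log(\Lambda/\epsilon)} .$$

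*The lower bound already holds for the dilates of one quadrilateral.*

*Proof.* See Appendix B. $\square$

For $\Lambda=\infty$, the best error with $p$ trunk functions thus lies between $e^{-C\sqrt p}$ and $e^{-c\sqrt p}$ for large $p$. The space we construct is spanned by polynomials and harmonic exponentials, and contains no information about the positions of the vertices.

**Corollary 1.** *For $U_{\rm cvx}$ the following statements hold.*

*(i) Extend the solutions to $V$ by any rule, linear or not, that gives a bounded subset of $L^2(V)$. The Kolmogorov $p$-width of this set is at least $c(p\log p)^{-1-\lambda}$ for $p\ge2$.*

*(ii) An $(\epsilon,\Lambda)$-trunk space of dimension $p$ satisfies $\Lambda\ge\epsilon\exp(c\,\epsilon^{-1/(1+\lambda)}/p)$. At a root-exponential rate, $\Lambda$ is therefore at least doubly exponential in $\sqrt p$.*

*(iii) Consider a D2E-MIONet with ReLU or tanh activation, bounded inputs, total depth $D$, and widths and parameters bounded by a fixed power of $1/\epsilon$. If its uniform error is at most $\epsilon$, then $pD\ge c\,\epsilon^{-1/(1+\lambda)}/\log(1/\epsilon)$.*

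*The constants in (i) and (iii) also depend on the assumed bounds.*

*Proof.* Each statement follows from the second term of the lower bound. In (i), orthogonal projections of the extensions are approximants with bounded $\Lambda$. Statement (ii) is a rearrangement. In (iii), each layer enlarges the bound on its input by a factor of at most $\epsilon^{-C}$, so $\log\Lambda\le CD\log(1/\epsilon)$. $\square$

### 4.2 Star domains

Fix $L>0$ and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Following [19, §4.1], let $U_{\rm star}$ consist of the domains

$$\Omega=\{r\theta:\ \theta\in\mathbb S,\ 0\le r<b(\theta)\}$$

with centroid at the origin, where $b:\mathbb S\to[1/2,3/2]$ is $L$-Lipschitz.

**Theorem 3.**

$$p_{U_{\rm star}}(\epsilon,\Lambda)\asymp\epsilon^{-2(d-1)/3}+\frac{\epsilon^{-2d/3}}{\log(\Lambda/\epsilon)} .$$

*Proof.* See Appendix C. $\square$

Free extension therefore removes exactly one space dimension from the exponent. The full saving is available if and only if $\log\Lambda$ is at least of order $\epsilon^{-2/3}$.

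### 4.3 Locally deformed domains

Let $U_{\rm loc}$ be the family of [19, §4.2.1], consisting of the interiors of

$$[0,1]^2\cup\big([a-0.15,a+0.15]\times[1,1.3]\big),\qquad 0.3\le a\le0.7 .$$

Its re-entrant corners move along the boundary of a region shared by all the domains, where large values cannot be discarded. We identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 4.** *(i) Let $\omega\in(\pi,2\pi)$ and $r_1>0$. Suppose that, in suitable Cartesian coordinates, $U$ contains for every $a\in[0,r_1/4]$ a polygon $\Omega_a$ with*

$$\Omega_a\cap B(a,r_1)=\{a+re^{\mathrm i\theta}:0<r<r_1,\ 0<\theta<\omega\}.$$

*Then $p_U(\epsilon,\infty)\ge c\,\epsilon^{-1/(1+\pi/\omega)}$.*

*(ii) $p_{U_{\rm loc}}(\epsilon,\Lambda)\asymp\epsilon^{-3/5}$.*

*Proof.* See Appendix D. $\square$

Theorems 2 and 4(i) give a dichotomy.

**Corollary 2.** *Let $P$ be a simple polygon whose closure lies in the interior of $V$, and let $U$ be the family of its translates in $V$. If $P$ is convex, then $p_U(\epsilon,\infty)\le C\log^2(1/\epsilon)$. Otherwise $p_U(\epsilon,\infty)\ge c\,\epsilon^{-1/2}$.*

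## 5 Conclusions

The part of a D2E prediction that lies outside the domain can decide how many trunk functions are needed. The table lists the orders of growth.

| Family | $p$ for bounded $\Lambda$ | $p$ for $\Lambda=\infty$ | $\log\Lambda$ needed for the latter |
|---|---|---|---|
| Convex polygons | $\epsilon^{-1/(1+\lambda)}/\log(1/\epsilon)$ | $\log^2(1/\epsilon)$ | $\epsilon^{-1/(1+\lambda)}$ |
| Star domains | $\epsilon^{-2d/3}/\log(1/\epsilon)$ | $\epsilon^{-2(d-1)/3}$ | $\epsilon^{-2/3}$ |
| Sliding square | $\epsilon^{-3/5}$ | $\epsilon^{-3/5}$ | $1$ |

These are worst-case statements about the output space. The upper bounds do not control the size of the branch nets, and we do not claim that training finds the spaces constructed here. Remark 1 suggests a small exterior penalty in the loss as a way to select a point on the trade-off.

# Appendix

## A Preliminaries

We use the maximum principle and the standard interior and flat-boundary derivative estimates for the Poisson equation [5]. In particular $|u_{\Omega,f}|\le Cu_{\Omega,1}\le C$.

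**Corners.** Let $\omega\in(\pi/2,2\pi)$, $\lambda=\pi/\omega$ and $z=re^{\mathrm i\theta}$. The function

$$q=\frac{r^2}4\Big(\frac{\cos(2\theta-\omega)}{\cos\omega}-1\Big)$$

solves $-\Delta q=1$ in $0<\theta<\omega$ and vanishes on both sides. For $\omega=3\pi/2$ we take instead $q=-\frac12(\operatorname{Im}z)^2-\frac1{3\pi}\operatorname{Im}(z^2\log z)$.

Suppose that $\Omega$ coincides with this sector for $r<r_1$. Applying the map $z\mapsto z^\lambda$ and odd reflection to $u_{\Omega,1}-q$ gives

$$u_{\Omega,1}=q+\sum_{n\ge1}b_nr^{n\lambda}\sin n\lambda\theta,\qquad |b_n|\le Cr_1^{-n\lambda}.\tag{1}$$

**Counting.** For the upper bounds it suffices to treat finite $\Lambda$ and to obtain error $C\epsilon$. The constructions in Appendices B and C have $J\asymp\log(1/\epsilon)$ levels and a free parameter $\alpha\ge1$. They give approximants of norm at most $Ce^\alpha$. We choose $Ce^\alpha=\Lambda$ and use

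$$\alpha+J\asymp\log(\Lambda/\epsilon),\qquad \frac1{\alpha+j}\le\frac{1+J-j}{\alpha+J}\quad(0\le j\le J).\tag{2}$$

## B Proof of Theorem 2

Steps 1–4 prove the upper bound, and Steps 5–7 prove the lower bound.

Let $u=u_{\Omega,f}$ and $H=u-w$, so that $H$ is harmonic in $\Omega$. Let $\rho$ denote the distance to the set of vertices. There are at most $2\pi/(\pi-\omega)$ vertices.

**1. Continuation across the sides.** At each vertex, $\Omega$ lies in a sector of opening $\omega$ and radius $6$. There $|q|\le Cr^2\sin\lambda\theta$, so $q+C'r^\lambda\sin\lambda\theta$ is nonnegative for large $C'$. Comparison gives $|u|\le C\rho^\lambda$.

For a side $S$, let $R_\theta(S)$ be the open rhombus with diagonal $S$ whose edges make the angle $\theta$ with $S$. Fix a small $\eta\in(0,\pi-\omega)$ with $\sin2\eta\le r_0/6$ and $3\tan2\eta\le\gamma/2$. The inner half of $R_{2\eta}(S)$ lies in the triangle spanned by $S$ and the centre of the given disc, hence in $\Omega$.

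Choose coordinates $z=x+\mathrm iy$ with $S=[0,l]$. Let $w_S(z)$ be the holomorphic continuation of $w|_S$, which has bounded derivatives on $R_{2\eta}(S)$. The function $w-\operatorname{Re}w_S$ vanishes on $S$, so on the inner half it equals $\kappa y+O(|z|^2)$ with $|\kappa|\le C$. Thus $H+\operatorname{Re}w_S+\kappa y$ is harmonic on the inner half, vanishes on $S$, and is $O(|z|^\lambda)$. Odd reflection extends it to $R_{2\eta}(S)$ with the same bound, and this continues $H$.

If $z\in\overline{R_\eta(S)}$ and $x\le l/2$, then $B(z,|z|\sin\eta)\subset R_{2\eta}(S)$. Interior estimates, and the same argument at the other endpoint, give

$$|\nabla^nH|\le C(1+\rho^{\lambda-n}),\qquad n=1,2,3,\tag{3}$$

on $\overline{R_\eta(S)}$ minus the endpoints of $S$.

A point $z\in\Omega$ outside all these rhombi has distance at least $\rho(z)\sin\eta$ from $\partial\Omega$. On the disc of that radius about $z$, the sum of $H$ and the linear Taylor polynomial of $w$ at the nearest vertex is $O(\rho(z)^\lambda)$. So (3) holds at $z$ as well. It therefore holds on the closure of the polygon $\Omega^+=\Omega\cup\bigcup_SR_\eta(S)$, except at the vertices of $\Omega$.

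**2. Representation by exponentials.** Write $H=\operatorname{Re}F$ with $F$ holomorphic on $\Omega^+$. By (3), $|F''|\le C\rho^{\lambda-2}=o(1/\rho)$ at the vertices. Hence Cauchy's formula for $F''$ holds on $\partial\Omega^+$.

Each edge $I$ of $\Omega^+$ has one endpoint $z_I$ that is a vertex of $\Omega$. Let $z\in\Omega$ and $\zeta\in I$. Up to a rotation or reflection depending only on $I$, we have $\arg(z-z_I)\in[0,\omega]$ and $\arg(z_I-\zeta)=\pi-\eta$. Both vectors therefore lie in one sector of opening $\pi-\eta$.

Fix a finite set $E$ that is $\eta/4$-dense in angle on the unit circle, independently of $\Omega$. There is $\nu_I\in E$ such that $\xi=\nu_I(z-\zeta)$ satisfies

$$|\arg\xi|\le\frac\pi2-\frac\eta4,\qquad \operatorname{Re}\xi\ge c\,(|z-z_I|+|\zeta-z_I|)\tag{4}$$

for all $z\in\Omega$ and $\zeta\in I$.

On $I$ put $d\mu=-F''(\zeta)\,d\zeta/(2\pi\mathrm i\nu_I)$. The reflection estimate of Step 1 gives $|d\mu|\le C|\zeta-z_I|^{\lambda-2}|d\zeta|$, so $\mu$ has bounded total variation. Since $1/\xi=\int_0^\infty e^{-t\xi}dt$, Cauchy's formula becomes

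$$F''(z)=\sum_I\nu_I^2\int_I\int_0^\infty e^{-t\xi}\,dt\,d\mu .$$

On $\Omega$ define

$$F_1(z)=\sum_I\int_I\int_1^\infty e^{-t\xi}\,\frac{dt}{t^2}\,d\mu,\qquad F_0=F-F_1 .$$

Then $|F_1|\le C$. The function $F_0''$ involves only $0<t<1$, so it is entire and bounded by $C$ on $|z|\le6$. Also $\operatorname{Re}F_0=H-\operatorname{Re}F_1$ is bounded on a disc of radius $r_0$, which bounds $F_0'$ at its centre. After adjusting the imaginary constant, $|F_0|\le C$ on $|z|\le6$.

The Taylor series of $F_0$ and the Chebyshev series of $w$ converge geometrically on $V$. Thus $w+\operatorname{Re}F_0$ is within $\epsilon$ on $V$ of a bounded polynomial of degree $O(\log(1/\epsilon))$. This costs $O(\log^2(1/\epsilon))$ trunk functions.

**3. Quadrature.** If a function is holomorphic and bounded by $1$ inside a fixed ellipse with foci $\pm1$, the $n$-point Gauss rule on $[-1,1]$ has error at most $Ce^{-cn}$ [17, Theorem 19.3].

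We apply this on $[2^j,2^{j+1}]$, with an ellipse on which $|\arg t|\le\eta/8$ and $|t|\ge2^{j-1}$. By (4), the error for the integrand $e^{-t\xi}t^{-2}$ is at most

$$C2^{-j}e^{-cn}e^{-c2^j|\xi|}.$$

This bound also holds for $n=0$, when the integral is omitted.

Choose $J$ with $2^{-J(1+\lambda)}\asymp\epsilon$. Use $n_j=n_*(J-j)$ nodes for $0\le j<J$ and none for $j\ge J$, where the constant integer $n_*$ satisfies $e^{-cn_*}\le1/8$. After integration against $|d\mu|$, level $j$ contributes a pointwise error of at most

$$Ce^{-cn_j}2^{-j\lambda}\sum_Ie^{-c2^j|z-z_I|}.$$

Its $L^2(\Omega)$ norm is at most $Ce^{-cn_j}2^{-j(1+\lambda)}$. Since $1+\lambda<3$, the sum over $j$ is at most $C\epsilon$.

**4. Capping the exponentials.** Put $\ell_j=2^{-j-1}(\alpha+j/2)$. For each node $t$ of level $j$, each $\nu\in E$, and each $a\in(-3+\ell_j\mathbb Z)\cap[-3,3]$, include in $W$ the real and imaginary parts of

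$$\tau_{t,\nu,a}(z)=\exp\big(-t\max\{\operatorname{Re}\nu z,a\}-\mathrm it\operatorname{Im}\nu z\big).$$

These functions do not depend on $\Omega$ or $f$.

Given $I$ and $j$, choose the largest grid value $a\le\inf_\Omega\operatorname{Re}\nu_Iz$. Then $e^{-t\xi}=e^{t\nu_I\zeta}\tau_{t,\nu_I,a}(z)$ on $\Omega$. By (4), $\operatorname{Re}\nu_I\zeta\le\inf_\Omega\operatorname{Re}\nu_Iz<a+\ell_j$. Hence on all of $V$,

$$|e^{t\nu_I\zeta}\tau_{t,\nu_I,a}|\le e^{t\ell_j}\le e^{\alpha+j/2}.$$

The Gauss weights of level $j$ are positive and sum to $2^j$. The resulting approximation of $F_1$ is therefore bounded on $V$ by $C\sum_j2^{-j}e^{\alpha+j/2}\le Ce^\alpha$. By (2),

$$\dim W\le CJ^2+C\sum_{j<J}(J-j)\Big(1+\frac{2^j}{\alpha+j}\Big)\le C\Big(J^2+\frac{2^J}{\alpha+J}\Big).$$

This is the upper bound.

**5. A family of dilates.** Let $P$ be the quadrilateral circumscribed about $B(0,1/2)$ with angle $\omega$ at a vertex $z_0>0$ and three other angles equal to $(2\pi-\omega)/3$. All its angles lie in $(\pi/3,\omega]$. Hence $P\subset B(0,1)$, and $aP\in U_{\rm cvx}$ for $1\le a\le2$.

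Put $u_a=u_{aP,1}$, so that $u_a(z)=a^2u_1(z/a)$. The real axis bisects the angle at $z_0$. By (1), uniformly for small $r>0$,

$$u_a(az_0-r)=b_1a^{2-\lambda}r^\lambda+O(r^2).\tag{5}$$

Here $b_1>0$. Indeed, on the bisector $u_1>0$, while $q$ is a negative multiple of $r^2$ and the terms with $n\ge2$ are $o(r^2)$. Note also that $B(az_0-r,r/2)\subset aP$ for small $r$.

Let $W$ be an $(\epsilon,\Lambda)$-trunk space of dimension $p$ for these dilates.

**6. The algebraic term.** Let $K$ be large and $h$ small. Set $a_k=1+kKh$ and $A_k=a_kP$ for $0\le k\le N=\lfloor1/(2Kh)\rfloor$. For $k\ge1$, the function

$$g=\sum_{i=0}^3(-1)^i\binom3iu_{a_k+ih}$$

is harmonic on $A_k$. By (5),

$$g(a_kz_0-hz_0)=b_1a_k^{2-\lambda}(hz_0)^\lambda\big(1-3\cdot2^\lambda+3\cdot3^\lambda-4^\lambda\big)+O(h^2).$$

The bracket is nonzero, because the third derivative of $s^\lambda$ is strictly negative. The mean value property on the disc of radius $hz_0/2$ gives $\|g\|_{A_k}\ge c_1h^{1+\lambda}$, with $c_1$ independent of $K$.

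For $z\in A_{k-1}$ and $a_k\le a\le2$, the point $z/a$ has distance at least $Kh/4$ from $\partial P$. Moreover, (3) on $P$ gives $|\partial_a^3u_a(z)|\le C\rho(z/a)^{\lambda-3}$. Writing the third difference as an integral of $\partial_a^3u_a$, we obtain

$$\|g\|_{A_{k-1}}\le Ch^3(Kh)^{\lambda-2}=CK^{\lambda-2}h^{1+\lambda}.$$

Fix $K$ with $CK^{\lambda-2}\le c_1/4$, and define $h$ by $c_1h^{1+\lambda}=128\epsilon$. The same combination of approximants lies within $8\epsilon$ of $g$ on $A_k$ and has norm at most $8\Lambda$. Theorem 1, with $m=1$ and parameters $(8\epsilon,8\Lambda)$, yields $p\ge c\,\epsilon^{-1/(1+\lambda)}/\log(\Lambda/\epsilon)$.

**7. The logarithmic term.** Let $s_i=e^{-i/n}$ for $1\le i\le n^2$. Consider the matrix

$$G_{ik}=(s_i+s_k)^\lambda-s_i^\lambda-s_k^\lambda=\frac1{\Gamma(-\lambda)}\int_0^\infty(1-e^{-s_iy})(1-e^{-s_ky})\,y^{-\lambda-1}dy,$$

where $\Gamma(-\lambda)>0$. We have

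$$\int_0^\infty(1-e^{-sy})\,y^{-\lambda/2+\mathrm it}\,\frac{dy}y=-\Gamma(-\lambda/2+\mathrm it)\,s^{\lambda/2-\mathrm it}.$$

Plancherel's theorem for the Mellin transform therefore gives

$$\mathbf c^TG\mathbf c=\frac1{2\pi\Gamma(-\lambda)}\int_{\mathbb R}|\Gamma(-\lambda/2+\mathrm it)|^2\Big|\sum_kc_ks_k^{\lambda/2}e^{\mathrm ikt/n}\Big|^2dt\ge e^{-C_1n}|\mathbf c|^2 .$$

For the inequality, restrict to $|t|\le\pi n$. There the exponentials are orthogonal, and Stirling's formula bounds the Gamma factor below by $e^{-Cn}$.

Let $\delta=\epsilon^{1/3}$, $a_k=1+\delta s_k/z_0$ and $D_i=B(z_0-\delta s_i,\delta s_i/2)\subset P$. Since $-\Delta u_{a_k}=1$, its mean over $D_i$ differs from its value at the centre by $O(\delta^2)$. By (5), this mean is $b_1\delta^\lambda(s_i+s_k)^\lambda+O(\delta^2)$.

Replacing $u_{a_k}$ by its approximant changes the mean by at most $2\epsilon e^n/\delta=2e^n\delta^2$. The matrix of means of the approximants has rank at most $p$. Hence $b_1\delta^\lambda G$ lies within $Cn^2e^n\delta^2$, in operator norm, of a matrix of rank at most $p+2$.

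Take $n=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small. Since $\lambda<2$, this distance is less than $b_1\delta^\lambda e^{-C_1n}$, so the nearby matrix is invertible. Thus $p\ge n^2-2$. $\square$

## C Proof of Theorem 3

Steps 1–4 prove the upper bound, and Steps 5–6 prove the lower bound.

Extend $u=u_{\Omega,f}$ by zero, and let

$$\Sigma_t=\{x\ne0:\ \big||x|-b(x/|x|)\big|<t\}.$$

For small $t$, the $t$-neighbourhood of $\Sigma_t$ lies in $\Sigma_{Ct}$, because $b$ is Lipschitz.

**1. A boundary layer estimate.** Let $T=u_{\Omega,1}$ and $T_s(x)=s^2T(x/s)=u_{s\Omega,1}(x)$, where $1/2\le s<1$. Testing both equations with $T_s$ gives $\int\nabla T\cdot\nabla T_s=\int T_s=\int|\nabla T_s|^2$. Therefore

$$\|\nabla T\|_{\Omega\setminus s\Omega}^2\le\|\nabla(T-T_s)\|_\Omega^2=(1-s^{d+2})\int_\Omega T\le C(1-s).$$

The Poincaré inequality along rays gives $\|T\|_{\Omega\setminus s\Omega}\le C(1-s)^{3/2}$. Taking $s=1-2t$ and using $|u|\le CT$, we get

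$$\|u\|_{\Sigma_t}\le Ct^{3/2}.\tag{6}$$

**2. Dyadic decomposition.** Let $\varphi$ be a smooth radial mollifier supported in the unit ball, and put $\varphi_j=2^{jd}\varphi(2^j\cdot)$. With $H=u-w$, define $g_j=(\varphi_{j+1}-\varphi_j)*H$ on $B(0,7/4)$. For a large fixed $j_0$,

$$u=(w+\varphi_{j_0}*H)+\sum_{j\ge j_0}g_j\quad\text{in }L^2(\Omega).$$

The first term has bounded derivatives. Piecewise polynomials of degree $7$ on a uniform grid approximate it within $\epsilon$, with bounded norm. They use $O(\epsilon^{-d/8})$ functions, and $d/8\le2(d-1)/3$.

By the mean value property, $g_j=0$ on $\Omega\setminus\Sigma_{C_02^{-j}}$. For any fixed $C'$, and $j_0$ large enough,

$$\|\nabla^ng_j\|_{\Sigma_{C'2^{-j}}}\le C2^{jn}2^{-3j/2},\qquad n=0,8.\tag{7}$$

For the contribution of $u$, this follows from (6) and Young's inequality. The contribution of $w$ is $O(2^{-j})$ pointwise, on a set of measure $O(2^{-j})$.

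Choose $J$ with $2^{-3J/2}\asymp\epsilon$. Discarding the levels $j\ge J$ costs $C\epsilon$.

**3. Local polynomials.** Fix $j_0\le j<J$, and put $\Theta=4^{J-j}$ and $h=2^{-j}\Theta^{-1/8}$. Let $\{\theta_i\}$ be a maximal $h/2$-separated subset of $\mathbb S$, and let $\{\mathbb S_i\}$ be its Voronoi partition. For $k\ge0$ with $(k+1)h\le2$, set $x_{ik}=kh\theta_i$ and

$$Q_{ik}=\{r\theta:\ \theta\in\mathbb S_i,\ kh\le r<(k+1)h\}\subset B(x_{ik},3h).$$

Call a cell *active* if it meets $\Omega\cap\Sigma_{C_02^{-j}}$. If $Q_{ik}$ is active, then $b\le(k+1+L)h+C_02^{-j}$ on $\mathbb S_i$. Hence there is an integer $K\le C\Theta^{1/8}$, independent of $\Omega$, such that

$$Q_{ik}\text{ active},\ l\ge k+K\quad\Longrightarrow\quad Q_{il}\cap\Omega=\emptyset.\tag{8}$$

For an active cell, let $\pi_{ik}(x-x_{ik})$ be the $L^2(B(x_{ik},3h))$ projection of $g_j$ onto polynomials of degree at most $7$. These balls have bounded overlap and lie in $\Sigma_{C'2^{-j}}$. By the Bramble–Hilbert lemma, the error on each ball is at most $Ch^8$ times the norm of $\nabla^8g_j$ there. Together with (7) and the equivalence of norms on polynomials, this gives

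$$\sum_{\rm active}\|g_j-\pi_{ik}(\cdot-x_{ik})\|_{Q_{ik}}^2\le C\Theta^{-2}2^{-3j},\qquad \sum_{\rm active}h^d\sup_{B(0,3h)}|\pi_{ik}|^2\le C2^{-3j}.\tag{9}$$

**4. Grouping the cells.** Put $m=1+\lfloor(\alpha+j/2)/\log\Theta\rfloor$. Divide each residue class of radial indices modulo $K$ into consecutive groups of $m$ members, the last possibly shorter. For each $i$, each group $G$, and each polynomial $\pi$ of degree at most $7$, define

$$\Psi_{i,G}[\pi]=\sum_{l\in G}\Theta^{l/K}\,\pi(x-x_{il})\,1_{Q_{il}} .$$

These functions span a space $W_j$ independent of $\Omega$ and $f$. Let $G(k)$ be the group containing $k$, and set

$$v_j=\sum_{Q_{ik}\ \rm active}\Theta^{-k/K}\,\Psi_{i,G(k)}[\pi_{ik}].$$

By (8), active cells with the same $i$ belong to different residue classes. The summands thus live on disjoint sets. In each summand, the terms $l>k$ vanish on $\Omega$, the term $l=k$ is the local polynomial, and the terms $l<k$ have weights $\Theta^{-1},\Theta^{-2},\dots$. From (9),

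$$\|g_j-v_j\|_\Omega\le C4^{-(J-j)}2^{-3j/2},\qquad \|v_j\|_V\le C\Theta^{m-1}2^{-3j/2}\le Ce^{\alpha+j/2}2^{-3j/2}.$$

Summing over $j$ gives error $C\epsilon$ and norm $Ce^\alpha$.

There are $O(h^{1-d})$ values of $i$ and $O(K+1/(hm))$ groups. Since $3d/4-1\ge1/2$,

$$\dim W_j\le C\Theta^{d/8}2^{j(d-1)}\Big(1+\frac{2^j}m\Big)\le C2^{J(d-1)}2^{-(J-j)/2}\Big(1+\frac{2^j(J-j)}{\alpha+j}\Big).$$

By (2), the sum over $j$ is at most $C2^{J(d-1)}\big(1+2^J/(\alpha+J)\big)$. This is the upper bound.

**5. Domains with explicit solutions.** Now let $K$ be a large constant and $h$ small. Set $a_k=1+kKh$ and $A_k=B(0,a_k)$ for $0\le k\le N=\lfloor1/(4Kh)\rfloor$. Choose $m\asymp(Kh)^{1-d}$ points $\theta_i\in\mathbb S$ that are $Kh$-separated and have last coordinate at least $1/2$.

Let $\psi=\partial_1^3\Phi$, where $\Phi$ is the fundamental solution of the Laplacian. It is a nonzero harmonic function on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $-d-1$. Fix $k\ge1$, write $a=a_k$ and $y_i=(a+3h)\theta_i$, and define the even functions

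$$\phi_i(x)=h\,\psi\Big(\frac{x-y_i}h\Big)+h\,\psi\Big(\frac{-x-y_i}h\Big).$$

For $|x|\le a+2h$ they are harmonic and satisfy

$$|\phi_i|+h|\nabla\phi_i|\le Ch\sum_\pm(1+|x\pm y_i|/h)^{-d-1}.\tag{10}$$

The sum of the right side over $i$ is at most $Ch$. For $\sigma\in\{\pm1\}^m$ put

$$u^\sigma=\frac{(a+h)^2-|x|^2}{2d}+\kappa\sum_i\sigma_i\phi_i ,$$

where $\kappa>0$ is small, depending only on $d$ and $L$.

Then $u^\sigma>0$ for $|x|\le a$, and $u^\sigma<0$ for $|x|=a+2h$. Between these spheres its radial derivative is at most $-1/(2d)$, and its tangential gradient is at most $C\kappa$. Its zero set there is thus the radial graph of an even $L$-Lipschitz function. The enclosed domain $\Omega^\sigma$ contains $A_k$, and by symmetry its centroid is the origin. Hence $\Omega^\sigma\in U_{\rm star}$ and $u^\sigma=u_{\Omega^\sigma,1}$.

Let $v^\sigma$ be approximants of $u^\sigma$ in an $(\epsilon,\Lambda)$-trunk space. Averaging over independent uniform signs, put

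$$v_i=\mathbb E[\sigma_iv^\sigma],\qquad g_i=\mathbb E[\sigma_iu^\sigma]=\kappa\phi_i .$$

Bessel's inequality for the orthonormal functions $\sigma_i$ gives condition (a) of Theorem 1.

**6. Verification of (b).** Let $s=d+1/2$ and $\chi_y(x)=(1+|x-y|/h)^{-s}$. Since $s>d$,

$$\int_{\mathbb R^d}\chi_y\chi_{y'}\le Ch^d(1+|y-y'|/h)^{-s}.$$

By (10), $|\phi_i|\le Ch(\chi_{y_i}+\chi_{-y_i})$ on $A_k$. On $A_{k-1}$ the same bound holds with an extra factor $K^{-1/2}$. Consequently, the Gram matrix of the $\phi_i$ on $A_k$ has off-diagonal absolute row sums at most $CK^{-s}h^{d+2}$. Their Gram matrix on $A_{k-1}$ has norm at most $CK^{-1}h^{d+2}$.

The diagonal entries on $A_k$ are at least $ch^{d+2}$. Indeed, on $B((a-h)\theta_i,h)\subset A_k$ the first term of $\phi_i$ has squared norm $h^{d+2}\int_{B(-4\theta_i,1)}\psi^2$. This integral is bounded below by analyticity and compactness. The second term is $O(h^{d+2})$ pointwise there.

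Fix $K$ large. Then every $g=\sum c_ig_i$ satisfies

$$\|g\|_{A_k}\ge4\|g\|_{A_{k-1}},\qquad \|g\|_{A_k}\ge ch^{(d+2)/2}|\mathbf c|\ge c'h^{3/2}|\mathbf c|/\sqrt m .$$

With $c'h^{3/2}=16\epsilon$, condition (b) holds. Since $m\asymp h^{1-d}$ and $N\asymp h^{-1}$, Theorem 1 gives both terms of the lower bound. $\square$

## D Proof of Theorem 4

**1. Proof of (i).** Put $\lambda=\pi/\omega\in(1/2,1)$ and $u_a=u_{\Omega_a,1}$. By (1), for $r\le r_1/2$ and uniformly in $a$,

$$u_a(a+re^{\mathrm i\theta})=b_1(a)r^\lambda\sin\lambda\theta+O(r^{2\lambda}),\qquad|\nabla^2u_a|\le Cr^{\lambda-2}.\tag{11}$$

For small $c$, the function $c(r^\lambda-r_1^{\lambda-2}r^2)\sin\lambda\theta$ is a subsolution that vanishes on the boundary of the sector. Hence $b_1(a)\ge c$.

Let $\chi\in L^2(B(2\mathrm i,1))$ be the component of $r^\lambda\sin\lambda\theta$ orthogonal to affine functions, normalized and extended by zero. For large $K$ and small $h$, put

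$$a_k=kKh,\qquad\chi_k(z)=h^{-1}\chi\big((z-a_k)/h\big),\qquad1\le k\le N=\lfloor r_1/(4Kh)\rfloor .$$

The $\chi_k$ are orthonormal. Their supports lie in $\Omega_{a_l}\cap B(a_l,r_1/2)$ for every $l$.

Consider the matrix $G_{kl}=\int\chi_ku_{a_l}$. The expansion in (11) gives $G_{kk}\ge ch^{1+\lambda}$. The derivative bound and the orthogonality to affine functions give

$$|G_{kl}|\le Ch^{1+\lambda}(K|k-l|)^{\lambda-2},\qquad k\ne l.$$

Since $\lambda-2<-1$, these bounds are summable along rows and columns. We can therefore fix $K$ so that the least singular value of $G$ is at least $c_2h^{1+\lambda}$.

Replace each $u_{a_l}$ by its approximant in a trunk space of dimension $p$. The resulting matrix has rank at most $p$. By Bessel's inequality, its Frobenius distance from $G$ is at most $\sqrt N\epsilon$. Thus

$$(N-p)\,c_2^2h^{2+2\lambda}\le N\epsilon^2 .$$

Choosing $c_2h^{1+\lambda}=2\epsilon$ gives $p\ge3N/4$, which proves (i).

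**2. Proof of (ii).** The lower bound is (i), with $\omega=3\pi/2$ and $r_1=0.1$.

For the upper bound, let $u=u_{\Omega,f}$ and let $\rho$ be the distance to the vertices of $\Omega$. Near the two re-entrant vertices, (11) and comparison give $|u|\le C\rho^{2/3}$. Every other vertex lies on the boundary of one of the strips $0<x<1$ and $0<y<1.3$. Both strips contain $\Omega$, so comparison gives $|u|\le C\rho$ near these vertices. Interior and flat-boundary estimates on discs of radius $c\rho$ now yield

$$|\nabla^nu|\le C\rho^{2/3-n},\qquad0\le n\le8.\tag{12}$$

All vertices lie on the lines $y=0$, $y=1$ and $y=1.3$. Let $t$ be the distance to these lines, so that $t\le\rho$. Choose $J$ with $2^{-5J/3}\asymp\epsilon$. In $[0,1]\times[0,1.3]$, define level $j$ by $2^{-j-1}<t\le2^{-j}$ for $1\le j<J$, and level $J$ by $t\le2^{-J}$.

Divide level $j$ into axis-parallel rectangles that do not cross $y=1$ and have diameter at most $h_j=2^{-j-2}2^{-(J-j)/4}$. This takes $O(2^j2^{(J-j)/2})$ cells, hence $O(2^J)$ cells in total. Let $W$ consist of the piecewise polynomials of degree at most $7$ on this fixed mesh, extended by zero.

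Each cell meets $\Omega$ in a rectangle, possibly empty. Suppose a cell of level $j$ contains a point of $\Omega$ with $\rho\ge2^{-j-1}$. On that cell, use the Taylor polynomial of $u$ at this point. By (12), it is bounded on the cell, and its pointwise error in $\Omega$ is at most $Ch_j^8\rho^{2/3-8}$. These cells contribute, at level $j$, an $L^2$ error of at most

$$Ch_j^8\,\|\rho^{2/3-8}\|_{\{\rho\ge2^{-j-2}\}}\le C4^{-(J-j)}2^{-5j/3}.$$

On the other cells use zero. They meet $\Omega$ only where $\rho<2^{-J-1}$, and contribute at most $C2^{-5J/3}$. The total error is at most $C\epsilon$, the approximant is bounded, and $\dim W\le C2^J\le C\epsilon^{-3/5}$. $\square$
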